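# The Policy Regret of Exploration Sampling and Top Two Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exploration sampling and Top Two Thompson Sampling assign treatments according to their posterior probability of being the best. Their posteriors concentrate exponentially fast. An optimal exponential rate was also claimed for the expected policy regret of exploration sampling, but the claim was refuted and the true rate has remained unknown. We determine the rate of both rules for Bernoulli and Gaussian arms. When the means are distinct, the regret is exponentially small. Its exponent is the squared smallest gap between *any two* arms, up to constants that depend on neither the instance nor the number of arms. When two suboptimal arms are tied, the regret is $n^{-\kappa+o(1)}$ for an explicit $\kappa$. Near a tie, we also find the exact constant in the exponent.

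## 1 Introduction

An experimenter who must adopt one of several treatments ("arms") can first try them on a limited number of units. A randomized trial splits the units evenly, whereas an adaptive design lets early outcomes decide where later units go. Such designs are studied in best arm identification [3], ranking and selection [7] and policy choice [12]. Their natural criterion is the *policy regret*, or simple regret: the expected shortfall of the arm that is finally adopted.

Two standard Bayesian designs are Top Two Thompson Sampling (TTTS) [17] and exploration sampling [12]. Both drive the posterior probability of a wrong answer to zero at the best exponential rate compatible with the share of samples they give to the best arm. That guarantee describes almost every run. The policy regret, however, is determined by the rare runs in which the experiment is misled.

Kasy and Sautmann [12, Theorem 1(3)] stated that the policy regret of exploration sampling also decays at the constrained optimal exponential rate. Ariu et al. [2] disproved this statement and established a guarantee for a posterior-weighted criterion instead. This left open how fast the policy regret decays, and even whether it decays exponentially. We answer both questions.

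### 1.1 Setting and related work

There are $K\ge2$ arms, and arm $i$ has distribution $\nu_{\mu_i}$ with mean $\mu_i\in\Theta$. Either $\nu_x$ is Bernoulli and $\Theta=(0,1)$, or $\nu_x=\mathcal N(x,1)$ and $\Theta=\mathbb R$. The best arm is unique. For the analysis we label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$.

Let $\hat\imath_n$ be the arm recommended at round $n$, and let $e_n(\mu):=\mathbb P_\mu(\hat\imath_n\ne1)$. The policy regret $\mathbb E_\mu[\mu_1-\mu_{\hat\imath_n}]$ lies between $(\mu_1-\mu_2)e_n(\mu)$ and $(\mu_1-\mu_K)e_n(\mu)$. It therefore has the same rate as $e_n(\mu)$, whose exponents are
$$\underline\Gamma(\mu):=\liminf_{n\to\infty}-\tfrac1n\log e_n(\mu),\qquad \overline\Gamma(\mu):=\limsup_{n\to\infty}-\tfrac1n\log e_n(\mu).$$

Write $d(x,y)=\mathrm{KL}(\nu_x,\nu_y)$ and $B(x,y)=-\log\int\sqrt{d\nu_x\,d\nu_y}$. We measure gaps on the variance-stabilizing scale, which is $\psi(x)=2\arcsin\sqrt x$ for Bernoulli arms and $\psi(x)=x$ for Gaussian arms. With $u=\psi(x)-\psi(y)$, we have $B(x,y)=-\log\cos(u/2)$ and $B(x,y)=u^2/8$ respectively. In both cases,
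$$\min_m\{d(m,x)+d(m,y)\}=2B(x,y)\ge(\psi(x)-\psi(y))^2/4. \tag{1}$$
The equality follows from Jensen's inequality, and the minimum is attained when $\nu_m$ is the normalized geometric mean of $\nu_x$ and $\nu_y$. The randomized trial gives a baseline.

**Lemma 1.1** ([7]). *For equal allocation with the empirical best arm recommended, $\underline\Gamma(\mu)=\overline\Gamma(\mu)=2B(\mu_1,\mu_2)/K$.*

**Related work.** Let $w^\star_\beta(\mu)$ be the allocation that gives a share $\beta$ to the best arm and equalizes $\min_v\{\beta d(\mu_1,v)+w_id(\mu_i,v)\}$ over the other arms. It is the limiting allocation targeted by TTTS [17, 18] and, with $\beta=1/2$, by exploration sampling [12, 2]. Reaching a good allocation in the limit does not control $e_n$. Indeed, no adaptive rule matches the best static allocation on all instances [4, 5, 8]. This fact underlies the counterexample of [2], but it does not give the rate of any particular rule.

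Exponential bounds are known for elimination rules [3] and for EB-TC$_\varepsilon$, a Top Two rule whose challenger uses a positive slack $\varepsilon$ [10]. Slower decay has been exhibited for OCBA-type procedures [19] and for the Bayes-optimal design [13]. Li and Wan [14] show that tracking the rate-optimal allocation can make the error rate collapse, and they recover exponential decay by adding uniform exploration. We know of no exponential bound on $e_n$ for unmodified TTTS or exploration sampling with $K\ge3$.

### 1.2 Contributions

We show that the relevant quantity is
$$g(\mu):=\min_{i\ne j}|\psi(\mu_i)-\psi(\mu_j)|,$$
even when the minimum is attained by the two worst arms.

- For distinct means, we prove a bound on $e_n$ that holds at every round. We also prove that its exponent, of order $g(\mu)^2$, is correct up to constants (Theorem 2.2).
- On every remaining instance, the decay is polynomial, and we find its exact order (Theorem 2.3).
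- Near a tie between two arms, we find the leading constant of the exponent (Theorem 2.4).

## 2 Posterior-based Top Two rules

**Posterior and recommendation.** The prior on each mean is uniform on $(0,1)$ for Bernoulli arms. For Gaussian arms it is flat, and each arm is observed once before the first round. Outcomes are revealed in waves of a fixed size $M\ge1$, so that $M=1$ is the fully sequential case.

Let $N_{t,i}\le t$ be the number of outcomes of arm $i$ seen at the start of round $t$. Let $\Pi_t$ be the resulting posterior on $\theta\in\Theta^K$, whose coordinates are independent, and put
$$p_{t,i}:=\Pi_t\big(\theta_i=\max_j\theta_j\big).$$
The recommendation $\hat\imath_n$ maximizes either the posterior mean or $p_{n,i}$. Our results hold for both choices.

**Sampling rule.** At round $t$, an arm $I_t$ is drawn from a distribution $q_t$ using fresh randomness. Exploration sampling and TTTS with parameter $\beta\in(0,1)$ use, respectively,
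$$q_{t,i}=\frac{p_{t,i}(1-p_{t,i})}{\sum_jp_{t,j}(1-p_{t,j})},\qquad q_{t,i}=\beta p_{t,i}+(1-\beta)\sum_{j\ne i}\frac{p_{t,j}\,p_{t,i}}{1-p_{t,j}}.$$
For a set $U$ of arms, $p_t(U)$ and $q_t(U)$ denote sums over $U$. The analysis uses the following property.

**Property 1.** There is $\gamma\in(0,1]$ such that, for all $t$ and all $i\ne j$,
$$\gamma\,\frac{p_{t,i}}{1-p_{t,j}}\le q_{t,i}\le\frac{p_{t,i}}{1-\max_lp_{t,l}}.$$
We call a rule *balanced* if moreover $q_{t,i}\le1/2$ for all $t$ and $i$.

**Lemma 2.1.** *Exploration sampling satisfies Property 1 with $\gamma=1/2$ and is balanced. TTTS satisfies it with $\gamma=\min\{\beta,1-\beta\}$ and is balanced for $\beta=1/2$.*

*Proof.* We drop the index $t$. The denominator in exploration sampling equals $1-\sum_lp_l^2$, which is at least $1-\max_lp_l$ and at least $2p_i(1-p_i)$. It is at most
$$1-p_i^2-p_j^2=2(1-p_i)(1-p_j)-(1-p_i-p_j)^2.$$
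These three bounds give the three claims.

For TTTS, $q_i\ge\gamma p_i(1+p_j/(1-p_j))=\gamma p_i/(1-p_j)$, and the upper bound is immediate. When $\beta=1/2$, $q_i$ is half the probability that $i$ belongs to a random pair of distinct arms. ∎

### 2.1 Rates of the policy regret

From now on the rule satisfies Property 1. Put $c_y=\min\{y,1-y\}$ for Bernoulli arms, $c_y=1/3$ for Gaussian arms, and $c_\mu=\min_ic_{\mu_i}$.

**Theorem 2.2** (Distinct means). *Suppose that $0<g=g(\mu)\le2$. For all $n\ge1$,*
$$e_n(\mu)\le\left(\frac{4K(n+1)^3}{c_\mu}\right)^{K/2}\exp\left(-\frac{g^2(\gamma n-4KM)}{1856}\right). \tag{2}$$
*Moreover, $\gamma g^2/1856\le\underline\Gamma(\mu)\le\overline\Gamma(\mu)\le g^2/3$.*

The condition $g\le2$ is automatic for three or more Bernoulli arms. When $g(\mu)>2$, the proof gives (2) with $g=2$. We have not optimized the constants.

**Tied arms.** For $u>x$, define
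$$\rho(u,x):=\inf_{\ell<x}\frac{d(\ell,u)}{d(\ell,x)}=\begin{cases}\log(1-u)/\log(1-x)&\text{(Bernoulli)},\\ 1&\text{(Gaussian)}.\end{cases} \tag{3}$$
The closed forms are checked in Appendix B. Fan and Glynn [6] found this ratio in the tail of the cumulative regret of optimized bandit algorithms. When $g(\mu)=0$, let $x$ be the largest mean shared by at least two arms, and set
$$\kappa(\mu):=\sum_{i:\,\mu_i>x}\rho(\mu_i,x).$$

**Theorem 2.3** (Ties). *If the best arm is unique and $g(\mu)=0$, then $e_n(\mu)=n^{-\kappa(\mu)+o(1)}$.*

For example, the policy regret of exploration sampling on the Bernoulli instance $(3/4,1/2,1/2)$ is $n^{-2+o(1)}$. For Gaussian arms, $\kappa$ is the number of arms above the highest tie. The same number fixes the exponent when the tie is slightly broken.

**Theorem 2.4** (Near a tie). *Let the rule be balanced. Let $\mu^0$ have a unique best arm and exactly one pair of equal means. As $\mu\to\mu^0$ through instances with distinct means, both $\underline\Gamma(\mu)$ and $\overline\Gamma(\mu)$ equal*
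$$(1+o(1))\,\frac{\kappa(\mu^0)}{1+\kappa(\mu^0)}\cdot\frac{g(\mu)^2}{8}.$$

One mechanism explains the three theorems. Suppose that all arms above the closest pair start with unlucky outcomes. The rule then concentrates on that pair. It returns to the better arms only when the evidence separating the pair catches up with the evidence against them, and this takes longer the closer the pair is.

**Comparison with other designs.** Table 1 uses $\Delta=\mu_1-\mu_2$ and $H=\sum_{i>1}(\mu_1-\mu_i)^{-2}$.

| Design | Exponent for distinct means | Tied suboptimal arms |
|---|---|---|
| Equal allocation [7] | $2B(\mu_1,\mu_2)/K$ | same exponent |
| Successive Rejects [3] | $\Omega(1/(H\log K))$ | same bound |
| EB-TC$_\varepsilon$ [10] | $\Omega(\min\{\Delta,\varepsilon\}^2/K)$ | same bound |
| **Exploration sampling, TTTS** | $\Theta(g(\mu)^2)$ | $e_n=n^{-\kappa(\mu)+o(1)}$ |

*Table 1: Decay of the policy regret, for fixed $\beta$ and $g(\mu)\le2$.*

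On equally spaced Gaussian means, exploration sampling beats the exponent of equal allocation by a factor of order $K$. The comparison reverses when Bernoulli means are drawn from the uniform prior that the rule itself uses. By standard facts on uniform spacings, $g(\mu)$ is then of order $K^{-2}$ and $\psi(\mu_1)-\psi(\mu_2)$ is of order $K^{-1/2}$, in probability. The exponent is thus of order $K^{-4}$ for exploration sampling and $K^{-2}$ for equal allocation.

This loss comes from the target allocation itself. In the spirit of [14], Appendix C shows that $\overline\Gamma(\mu)\le g(\mu)^2/3$ holds for *every* sampling rule whose proportions converge almost surely to $w^\star_\beta$ on all instances. By Theorem 2.2, no such rule improves on the exponent of exploration sampling by more than a universal factor, on any instance with $g(\mu)\le2$.

## 3 Non-asymptotic analysis

### 3.1 Proof of the bound (2)

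We give each arm a quota of pulls. We then show that, on a run ending in error, every round has a constant chance of pulling an arm that is below its quota. Counting pulls of under-sampled arms is a device used in [11, 10]. Here the quotas are random, and each arm's deviation is charged to the arms below it with summable weights. This is what keeps $K$ out of the exponent.

Draw in advance a table of independent outcomes $X_{i,s}\sim\nu_{\mu_i}$, where $X_{i,s}$ is the $s$-th observation of arm $i$. Let $\bar X_{i,r:s}$ be the average of $X_{i,r+1},\dots,X_{i,s}$, and define
$$D_i(L):=\max_{0\le r<s\le L}(s-r)\,d(\bar X_{i,r:s},\mu_i).$$
These variables are independent across arms. Chernoff's bound and a union bound over segments give the first inequality below, and integrating it gives the second:
$$\mathbb P(D_i(L)\ge u)\le(L+1)^2e^{-u},\qquad \mathbb E\,e^{aD_i(L)}\le\frac{(L+1)^{2a}}{1-a}\quad(0<a<1). \tag{4}$$
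Fix $n$, and write $D_i=D_i(n)$ and $E_i=D_i+\log(K(n+1)/c_\mu)$. The next two lemmas are proved in Appendix B.

**Lemma 3.1.** *For every arm $i$ and every $t\le n$, the following hold.*

*(a) For $y\ge\mu_i$,*
$$\Pi_t(\theta_i\ge y)\le\tfrac1{2K}\exp\big(E_i-N_{t,i}(\psi(y)-\psi(\mu_i))^2/4\big).$$
*The same bound holds for $\Pi_t(\theta_i\le y)$ when $y\le\mu_i$.*

*(b) Both $\Pi_t(\theta_i\ge\mu_i)$ and $\Pi_t(\theta_i\le\mu_i)$ are at least $e^{-2E_i}$.*

*(c) The density of $\theta_i$ under $\Pi_n$ is at most $e^{2E_i}/K$ times its density under $\Pi_t$.*

*(d) For $y<\mu_i$, $\varepsilon\in(0,1]$ and any positive integer $L\ge N_{t,i}$,*
$$\Pi_t(\theta_i\ge y)\ge\frac{c_y\sqrt\varepsilon}{L+1}\exp\left(-\frac{(1+\varepsilon)D_i(L)}{\rho(\mu_i,y)}\right).$$

**Lemma 3.2.** *Let $Q_1,\dots,Q_K\ge0$ be functions of the table, and let $U_t=\{j:N_{t,j}<Q_j\}$. Put $S=\sum_{t\le n}\mathbb 1(I_t\in U_t)$ and $\bar S=\sum_{t\le n}q_t(U_t)$. Then*
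$$S\le KM+\sum_jQ_j\qquad\text{and}\qquad\mathbb E\big[e^{\bar S/2-S}\mid\text{table}\big]\le1.$$

The main step is the following lemma. Let $F_1=2\sum_iE_i$, and let $F_b=2E_{b-1}+2E_b$ for $b\ge2$.

**Lemma 3.3.** *On the event $\{\hat\imath_n\ne1\}$, the following hold for all $t\le n$.*

*(i) For every arm $b$, $1-p_{t,b}\ge e^{-F_b}$.*

*(ii) Let $U\subseteq[K]$. If at most one arm lies outside $U$, then $q_t(U)\ge\gamma$. Otherwise, let $b$ be the smallest index outside $U$. Suppose that some $y\le\mu_b$ is at least as large as all other means outside $U$, and that*
$$N_{t,j}(\psi(y)-\psi(\mu_j))^2\ge4(E_j+F_b)\quad\text{for all }j\notin U.$$
*Then $q_t(U)\ge\gamma/2$.*

We first deduce (2). Take the quotas
$$Q_j=\max_{b\le j}\frac{4(E_j+F_b)}{(j-b-1/2)^2g^2}.$$
Suppose that at least two arms lie outside $U_t$, and let $b$ be the smallest of them. Define $y$ by $\psi(y)=\psi(\mu_b)-g/2$. Then $\mu_{b+1}<y<\mu_b$, and $|\psi(y)-\psi(\mu_j)|\ge|j-b-1/2|\,g$ for all $j\ge b$. So Lemma 3.3(ii) applies at every round, and an error implies $\bar S\ge\gamma n/2$.

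Since $\sum_{r\ge0}(r-1/2)^{-2}=4+\pi^2/2<9$ and $\sum_bF_b\le6\sum_iE_i$,
$$\sum_jQ_j\le\frac{16\sum_iE_i+36\sum_bF_b}{g^2}\le\frac{232}{g^2}\sum_iE_i.$$
With $a=g^2/464\le1$, an error therefore implies
$$a(\bar S/2-S)\ge a(\gamma n/4-KM)-\tfrac12\sum_iE_i.$$
By Lemma 3.2 and Jensen's inequality, $\mathbb E[e^{a(\bar S/2-S)}\mid\text{table}]\le1$. Markov's inequality conditionally on the table, followed by independence of the $E_i$, gives
$$e_n(\mu)\le e^{-a(\gamma n/4-KM)}\prod_i\mathbb E\,e^{E_i/2}.$$
By (4), each factor of the product is at most $(4K(n+1)^3/c_\mu)^{1/2}$. This proves (2), and with it the lower bound on $\underline\Gamma(\mu)$. ∎

**Proof of Lemma 3.3.** (i) For $b\ge2$ we have $\mu_{b-1}\ge\mu_b$, so Lemma 3.1(b) gives
$$1-p_{t,b}\ge\Pi_t(\theta_{b-1}\ge\mu_{b-1})\,\Pi_t(\theta_b\le\mu_b)\ge e^{-F_b}.$$

For $b=1$, let $k=\hat\imath_n\ne1$. If $k$ maximizes $p_{n,i}$, then $\Pi_n(\theta_k\ge\theta_1)\ge1/K$. If $k$ maximizes the posterior mean, then $\theta_k-\theta_1$ has a log-concave density and a nonnegative mean under $\Pi_n$. A real variable with a log-concave density exceeds its mean with probability at least $1/e$ [16, Lemma 5.4]. In both cases $\Pi_n(\theta_k\ge\theta_1)\ge K^{-2}$. Applying Lemma 3.1(c) to arms $1$ and $k$,
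$$1-p_{t,1}\ge\Pi_t(\theta_k\ge\theta_1)\ge K^2e^{-2E_1-2E_k}\,\Pi_n(\theta_k\ge\theta_1)\ge e^{-F_1}.$$

(ii) The case $U=[K]$ is trivial. For any $b\notin U$, Property 1 gives
$$q_t(U)\ge\gamma\,p_t(U)/(1-p_{t,b}). \tag{5}$$
This settles the case of a single arm outside $U$. Otherwise let $V=[K]\setminus(U\cup\{b\})$. By Lemma 3.1(a) and part (i),
$$p_t(V)\le\Pi_t(\theta_b\le y)+\sum_{j\in V}\Pi_t(\theta_j\ge y)\le\tfrac12e^{-F_b}\le\tfrac12(1-p_{t,b}).$$
Hence $p_t(U)\ge(1-p_{t,b})/2$, and (5) concludes. ∎

### 3.2 Tied arms

Lemmas 3.1–3.3 do not require distinct means, and they also give the upper bound in Theorem 2.3. Let $x$ be the highest tied mean, and let $k\ge2$ be the first index with $\mu_k=x$, so that $\mu_1>\dots>\mu_k$. Fix $y\in(x,\mu_{k-1})$ and $\varepsilon\in(0,1]$. Give every arm the quota $L=\lceil\log^3n\rceil$.

By (4) and Lemma 3.2, the event
$$\max_iD_i\le\log^2n,\qquad\bar S\le2K(L+M)+2L \tag{6}$$
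fails with probability smaller than any power of $1/n$. Suppose that (6) holds, that $\hat\imath_n\ne1$ and that $n$ is large. Then all $E_j$ and $F_b$ are $O(\log^2n)$. We claim that, for all $t\le n$ and all $i<k$,
$$q_t(U_t)\ge\frac\gamma2\cdot\frac{c_y\sqrt\varepsilon}{L+1}\exp\left(-\frac{(1+\varepsilon)D_i(L)}{\rho(\mu_i,y)}\right). \tag{7}$$
This is trivial if $U_t=[K]$. Otherwise let $b$ be the smallest index outside $U_t$.

- If $b<k$, then Lemma 3.3(ii), used with a fixed level in $(\mu_{b+1},\mu_b)$, gives $q_t(U_t)\ge\gamma/2$.
- If $b\ge k$, then $i\in U_t$ and all arms outside $U_t$ have mean at most $x$. By Lemma 3.1(a), their coordinates are all below $y$ with posterior probability at least $1/2$. By independence, $q_t(U_t)\ge\gamma p_t(U_t)\ge\frac\gamma2\Pi_t(\theta_i\ge y)$. Lemma 3.1(d) gives (7).

Summing (7) over $t$ and comparing with (6), we obtain
$$D_i(L)\ge\frac{\rho(\mu_i,y)}{1+\varepsilon}\big(\log n-O(\log\log n)\big)\quad\text{for every }i<k.$$
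These $k-1$ events are independent. By (4), their intersection has probability at most $n^{-\sum_{i<k}\rho(\mu_i,y)/(1+\varepsilon)+o(1)}$. Letting $y\downarrow x$ and $\varepsilon\downarrow0$ gives $e_n(\mu)\le n^{-\kappa(\mu)+o(1)}$. ∎

## 4 Conclusion

The policy regret of exploration sampling and TTTS is exponentially small exactly when all means are distinct, and its exponent is set by the closest pair of arms. Our rates are exact at ties and, for balanced rules, to first order near a single tie. On a general instance the exponent is determined up to constants, and its exact value remains open.

## A Outline

- Appendix B proves the formula (3) and Lemmas 3.1 and 3.2.
- Appendix C proves the lower bounds on $e_n$ in Theorems 2.2, 2.3 and 2.4.
- Appendix D proves the upper bound on $e_n$ in Theorem 2.4.

## B Concentration

**Proof of (3).** For Gaussian arms, the ratio exceeds $1$ and tends to $1$ as $\ell\to-\infty$. For Bernoulli arms, let $r=\log(1-u)/\log(1-x)>1$ and $f(\ell)=d(\ell,u)-r\,d(\ell,x)$. Then $f''(\ell)=(1-r)/(\ell(1-\ell))<0$, while $f(0)=0$ and $f(x)>0$. So $f\ge0$ on $[0,x]$, and the ratio tends to $r$ as $\ell\to0$. ∎

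**Posterior of one arm.** As in analyses of Thompson sampling [1], we need two-sided estimates of posterior tails. After $s$ observations with average $m$, the posterior density is
$$\pi_s(y)=Z\,e^{-s\,d(m,y)},\qquad\text{where }\tfrac13\sqrt{\max\{s,1\}}\le Z\le s+1. \tag{8}$$
The exponent is read as $0$ if $s=0$. For Gaussian arms, $Z=\sqrt{s/(2\pi)}$. For Bernoulli arms, $Z=(s+1)\,\mathbb P(\mathrm{Bin}(s,m)=sm)$, and Stirling's bounds show that this probability is at least $1/\sqrt{2s}$ when $s\ge1$.

We use the following two bounds and their mirror images for lower tails:
$$\Pi(\theta\ge y)\le(s+1)\,e^{-s\,d(m,y)}\qquad\text{for }y\ge m, \tag{9}$$
$$\Pi(\theta\ge y)\ge\frac{c_y\sqrt\varepsilon}{s+1}\,e^{-(1+\varepsilon)s\,d(\min\{m,y\},\,y)}\qquad\text{for }y\in\Theta,\ \varepsilon\in(0,1]. \tag{10}$$
For Gaussian arms, (9) is the usual tail bound. For Bernoulli arms, it holds because $\pi_s$ is nonincreasing on $[m,1]$.

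To prove (10), note that the posterior is stochastically increasing in the real parameter $m$, so we may assume $m\le y$.

- For Bernoulli arms, $Z=\max\pi_s\ge1$, and $\pi_s(v)\ge\pi_s(y)((1-v)/(1-y))^s$ for $v\ge y$. Integrating over $v\in[y,1]$ gives (10).
- For Gaussian arms, put $z=\sqrt s\,(y-m)$ and insert $(z+v)^2\le(1+\varepsilon)z^2+(1+1/\varepsilon)v^2$ into $\int_0^\infty e^{-(z+v)^2/2}\,dv/\sqrt{2\pi}$. The result is at least $\frac{\sqrt\varepsilon}3e^{-(1+\varepsilon)z^2/2}$.

**Proof of Lemma 3.1.** Let $s=N_{t,i}$, and let $m$ be the empirical mean of arm $i$. Then $s\,d(m,\mu_i)\le D_i$. We use $c_\mu\le1/2$ to absorb constants into $E_i$.

(a) Let $y\ge\mu_i$. If $m\le y$, then (1) gives $s\,d(m,y)\ge s(\psi(y)-\psi(\mu_i))^2/4-D_i$, and we apply (9). If $m>y$, then
$$D_i\ge s\,d(y,\mu_i)\ge s(\psi(y)-\psi(\mu_i))^2/4,$$
so the claimed bound is at least $1$. The lower tail is symmetric.

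(b) Apply (10) and its mirror image with $y=\mu_i$ and $\varepsilon=1$.

(c) Let $s'=N_{n,i}$, and let $\mathcal L$ be the likelihood of observations $s+1,\dots,s'$. By the definition of $D_i$, we have $\sup_y\mathcal L(y)/\mathcal L(\mu_i)\le e^{D_i}$. Bayes' rule and (8) give
$$\frac{\pi_{s'}(y)}{\pi_s(y)}=\frac{\mathcal L(y)}{\mathcal L(\mu_i)}\cdot\frac{\pi_{s'}(\mu_i)}{\pi_s(\mu_i)}\le3(n+1)e^{2D_i}\le\frac{e^{2E_i}}K.$$

(d) By (3), $s\,d(\min\{m,y\},y)\le D_i(L)/\rho(\mu_i,y)$. Apply (10). ∎

**Proof of Lemma 3.2.** At most $M-1$ outcomes are pending at the start of any round. Hence arm $j$ is pulled at most $Q_j+M$ times while it belongs to $U_t$.

Given the table and the earlier pulls, $U_t$ and $q_t$ are determined and $I_t\sim q_t$. The conditional expectation of $e^{-\mathbb 1(I_t\in U_t)}$ is therefore
$$1-(1-e^{-1})q_t(U_t)\le e^{-q_t(U_t)/2}.$$
Iterating over $t$ gives the second claim. ∎

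## C Lower bounds on the error probability

We change measure to an instance $\lambda\in\Theta^K$ on which two arms take almost all the samples. The entries of $\lambda$ are not assumed to be sorted. Let $\lambda_{(1)}\ge\lambda_{(2)}$ be the two largest, counted with multiplicity. Define $z\in[\lambda_{(2)},\lambda_{(1)}]$ and $\varphi\ge0$ by
$$\varphi=d(\lambda_{(1)},z)=d(\lambda_{(2)},z).$$
The next lemma follows Russo's principle that over-sampled arms stop being pulled [17], with enough precision to cover $\varphi=0$.

**Lemma C.1.** *Almost surely under $\lambda$, every arm is pulled infinitely often. Moreover, if $\lambda_i<y<\lambda_{(2)}$ and $\varphi<\gamma\,d(\lambda_{(2)},y)$, then almost surely*
$$N_{t,i}\le(1+o(1))\,\frac{\varphi t+\log t}{d(\lambda_i,y)}.$$

*Proof.* The posterior of each arm $j$ either is eventually constant or, by (9) and the strong law, concentrates at $\lambda_j$. Fix $v\in\Theta$ above $\lambda_{(1)}$. If arm $i$ is pulled finitely often, then
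$$q_{t,i}\ge\gamma\,\Pi_t(\theta_i>v)\prod_{j\ne i}\Pi_t(\theta_j<v)$$
stays bounded away from $0$. By the conditional Borel–Cantelli lemma, this event has probability zero. So all arms are pulled infinitely often and all posteriors concentrate.

Let $\mathcal T=\{j:\lambda_j\ge\lambda_{(2)}\}$. Since $q_t(\mathcal T)\ge\gamma p_t(\mathcal T)\to\gamma$, the martingale strong law gives $\sum_{j\in\mathcal T}N_{t,j}\ge(\gamma-o(1))t$. By (9),
$$p_{t,i}\le\Pi_t(\theta_i\ge y)+\prod_{j\in\mathcal T}\Pi_t(\theta_j\le y)\le e^{-(1-o(1))N_{t,i}d(\lambda_i,y)}+e^{-(\gamma-o(1))\,t\,d(\lambda_{(2)},y)}. \tag{11}$$

For large $t$, any arm $j$ maximizing $p_{t,j}$ has $\lambda_j=\lambda_{(1)}$. Choose $j'\ne j$ with $\lambda_{j'}=\lambda_{(2)}$. Then $1-p_{t,j}\ge\Pi_t(\theta_j\le z)\,\Pi_t(\theta_{j'}\ge z)$.

We bound each factor by integrating (8) over an interval of length $s^{-1/2}$ with endpoint $z$, where $s$ is the arm's count and $m$ its empirical mean. If $\varphi>0$, then $s\,d(m,\cdot)=(1+o(1))s\varphi$ on this interval. If $\varphi=0$, it is $O(\log\log s)$ by the law of the iterated logarithm. Thus
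$$1-\max_jp_{t,j}\ge\exp\big(-(1+o(1))\varphi t-o(\log t)\big). \tag{12}$$

Fix $\varepsilon>0$, and consider the rounds at which $N_{t,i}\,d(\lambda_i,y)\ge(1+\varepsilon)(\varphi t+\log t)$. By (11), (12) and the upper bound in Property 1, $q_{t,i}\le2t^{-1-\varepsilon/2}$ at all such rounds that are late enough. So arm $i$ is pulled at only finitely many of them, by the conditional Borel–Cantelli lemma. Looking at the last pull of arm $i$ before round $t$ gives
$$N_{t,i}\le(1+\varepsilon)\frac{\varphi t+\log t}{d(\lambda_i,y)}+O(1).$$
Since $\varepsilon$ is arbitrary, the lemma follows. ∎

**Lemma C.2.** *Suppose that $\lambda_1<\lambda_{(1)}$. Let $u_n\to\infty$ be a deterministic sequence such that $\sum_iN_{n,i}\,d(\lambda_i,\mu_i)\le(1+o(1))u_n$ almost surely under $\lambda$. Then $e_n(\mu)\ge e^{-(1+o(1))u_n}$.*

*Proof.* Let $\Lambda_n$ be the log-likelihood ratio of $\lambda$ against $\mu$ for the data seen at round $n$. Under $\lambda$ all counts diverge. So $\hat\imath_n\ne1$ eventually, and $\Lambda_n=(1+o(1))\sum_iN_{n,i}\,d(\lambda_i,\mu_i)$ by the strong law. For every $\varepsilon>0$,
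$$e_n(\mu)\ge e^{-(1+\varepsilon)u_n}\,\mathbb P_\lambda\big(\hat\imath_n\ne1,\ \Lambda_n\le(1+\varepsilon)u_n\big),$$
and the last probability tends to $1$. ∎

**Lower bound in Theorem 2.2.** Let $k,k+1$ be a closest pair, and let $m$ attain the minimum in (1) for $(\mu_k,\mu_{k+1})$. Fix $\ell<y<m$. Set $\lambda_{k+1}=m$, $\lambda_k=m-\eta$, and $\lambda_i=\ell$ for all other arms. Arm $1$ is not best under $\lambda$, and $\varphi\to0$ as $\eta\downarrow0$. For small $\eta$, Lemmas C.1 and C.2 give
$$\overline\Gamma(\mu)\le d(m-\eta,\mu_k)+d(m,\mu_{k+1})+\varphi\sum_{i\ne k,k+1}\frac{d(\ell,\mu_i)}{d(\ell,y)}.$$
Letting $\eta\downarrow0$ yields $\overline\Gamma(\mu)\le2B(\mu_k,\mu_{k+1})$. For Gaussian arms this equals $g^2/4$. For Bernoulli arms it is at most $g^2/3$ when $g\le2$, because $-\log\cos(u)/u^2$ is increasing and $-\log\cos1<2/3$. ∎

The same bound holds for any rule whose proportions converge almost surely to $w^\star_\beta(\lambda)$. The common value equalized by this allocation is at most $\varphi$, as one sees from arm $k$. Hence the share of each arm of mean $\ell$ vanishes as $\eta\downarrow0$. All counts diverge, so the proof of Lemma C.2 applies unchanged.

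**Lower bound in Theorem 2.3.** Let $x$ and $k$ be as in Section 3.2, and fix $\ell<y<x$. Set $\lambda_i=\ell$ for $i<k$, and $\lambda_i=\mu_i$ otherwise. Then $\varphi=0$, and Lemmas C.1 and C.2 apply with
$$u_n=\log n\sum_{i<k}\frac{d(\ell,\mu_i)}{d(\ell,y)}.$$
Let $y\uparrow x$ and then $\ell\downarrow\inf\Theta$. The sum tends to $\kappa(\mu)$, by the proof of (3). ∎

**Lower bound in Theorem 2.4.** Let $\mu^0_k=\mu^0_{k+1}=x$, and write $\kappa=\kappa(\mu^0)$ and $g=g(\mu)$. Since $(\psi')^2$ is the Fisher information,
$$d(u,v)=(1+o(1))\,(\psi(u)-\psi(v))^2/2\qquad\text{as }u,v\to x. \tag{13}$$
Fix $\ell<y<x$. Set $\lambda_i=\ell$ for $i<k$ and $\lambda_i=\mu_i$ for $i>k+1$. Obtain $\lambda_k$ and $\lambda_{k+1}$ by moving $\psi(\mu_k)$ and $\psi(\mu_{k+1})$ toward each other by $\kappa g/(2(1+\kappa))$ each.

By (13), $\varphi\sim g^2/(8(1+\kappa)^2)$, and each of $d(\lambda_k,\mu_k)$ and $d(\lambda_{k+1},\mu_{k+1})$ is asymptotic to $\kappa^2\varphi$. Since $N_{n,k}+N_{n,k+1}\le n+1$, Lemmas C.1 and C.2 give
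$$\overline\Gamma(\mu)\le(1+o(1))\,\frac{g^2}{8(1+\kappa)^2}\left(\kappa^2+\sum_{i<k}\frac{d(\ell,\mu^0_i)}{d(\ell,y)}\right).$$
The sum can be made arbitrarily close to $\kappa$, as above. ∎

## D Upper bound near a tie

Keep the notation $k,x,g$ of the last paragraph. The proof examines the last round at which the two close arms dominate the sampling. Arguing at such a last round is an idea of [15], adapted to Top Two rules in [9].

**Setup.** Fix $y\in(x,\mu^0_{k-1})$ and a small $\varepsilon>0$, and let $\kappa_y=\sum_{i<k}\rho(\mu_i^0,y)$. Choose $\eta>0$ such that all $\mu$ near $\mu^0$ satisfy
$$\psi(y)-\psi(\mu_k)\ge\eta\qquad\text{and}\qquad\psi(\mu_b)-\psi(\mu_{b+1})\ge2\eta\quad\text{for all }b\ne k.$$
We take $\mu$ close enough to $\mu^0$, depending on $y$, $\varepsilon$ and $\eta$, and then $n$ large enough. Constants in $O(\varepsilon)$ depend only on $\gamma$.

Let $U_t=\{j:N_{t,j}<gn\}$. Let $\mathcal A$ be the event that
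$$\Big|\sum_{s\le t}\big(\mathbb 1(I_s\in A_s)-q_s(A_s)\big)\Big|\le\varepsilon n\qquad\text{for all }t\le n,$$
for each of the three choices $A_s=U_s$, $A_s=\{k\}$ and $A_s=\{k+1\}$. The maximal Azuma–Hoeffding inequality gives $\mathbb P(\mathcal A^c)\le6e^{-\varepsilon^2n/2}\le6e^{-g^2n/8}$.

We will show that, on $\mathcal A\cap\{\hat\imath_n\ne1\}$,
$$\sum_iD_i\ge(1-O(\varepsilon))\,\frac{\kappa_y}{1+\kappa_y}\cdot\frac{g^2n}8. \tag{14}$$
Markov's inequality and (4) with $a=1-\varepsilon$ then give $\underline\Gamma(\mu)\ge(1-O(\varepsilon))\frac{\kappa_y}{1+\kappa_y}\frac{g^2}8$. Letting $\varepsilon\downarrow0$ and $y\downarrow x$ proves the theorem.

To prove (14), we may assume $\sum_iD_i\le g^2n/8$. Then all $E_j$ and $F_b$ are at most $g^2n$. Take $g\le\eta^2/12$. By Lemma 3.1(a), for any $j\notin U_t$, a posterior tail at $\psi$-distance at least $\eta$ from $\mu_j$ has mass at most $e^{-2g^2n}/(2K)$.

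**Step 1: the pair receives almost all samples.** Call round $t$ *quiet* if $q_t(U_t)<\gamma/2$. On $\mathcal A$,
$$\sum_{t\le n}q_t(U_t)\le K(gn+M)+\varepsilon n\le2\varepsilon n,$$
so at most $4\varepsilon n/\gamma$ rounds are not quiet.

In a quiet round, at least two arms lie outside $U_t$, and the two smallest indices outside $U_t$ are $k$ and $k+1$. Otherwise the best arm outside $U_t$ would be at $\psi$-distance at least $2\eta$ from the others, and Lemma 3.3(ii) would give $q_t(U_t)\ge\gamma/2$.

Let $V_t=[K]\setminus(U_t\cup\{k,k+1\})$. In a quiet round, the tail bound above and Lemma 3.3(i) give
$$p_t(V_t)\le e^{-2g^2n}\le e^{-g^2n}\big(1-\max_jp_{t,j}\big), \tag{15}$$
so $q_t(V_t)\le e^{-g^2n}$ by Property 1. Altogether, $\sum_{t\le n}q_t([K]\setminus\{k,k+1\})=O(\varepsilon n)$.

Since the rule is balanced, each of $q_{t,k}$ and $q_{t,k+1}$ is at least $1/2-q_t([K]\setminus\{k,k+1\})$. From now on let $t$ be the last quiet round, so that $t\ge(1-O(\varepsilon))n$. On $\mathcal A$,
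$$N:=\min\{N_{t,k},N_{t,k+1}\}\ge(1-O(\varepsilon))\,n/2.$$

**Step 2: the deviation of the pair.** Let $m_k$ and $m_{k+1}$ be the two empirical means at round $t$, and let $u=|\psi(m_k)-\psi(m_{k+1})|$. For both arms, $d(m_j,\mu_j)\le D_j/N\le g^2$. So both empirical means lie in a neighborhood of $x$ where (13) has relative error at most $\varepsilon$. Their $\psi$-distances from the true means add up to at least $|g-u|$, hence
$$D_k+D_{k+1}\ge(1-\varepsilon)\,N(g-u)^2/4. \tag{16}$$

**Step 3: the deviation of the better arms.** Let $a\in\{k,k+1\}$ have the larger empirical mean, and let $a'$ be the other arm. Then
$$p_{t,a'}\le\Pi_t(\theta_{a'}\ge\theta_a)\le(n+1)^2e^{-(1-\varepsilon)Nu^2/4}.$$
For Gaussian arms this is the usual tail bound. For Bernoulli arms, bound the joint density on $\{\theta_{a'}\ge\theta_a\}$ using (8). Its maximum there is attained at a point with $\theta_{a'}=\theta_a\in[m_{a'},m_a]$, where (13) applies.

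Since the round is quiet, (5) gives $p_t(U_t)<(1-p_{t,a})/2$. By (15), $p_t(V_t)\le(1-p_{t,a})/4$. Therefore $1-p_{t,a}\le4p_{t,a'}$.

On the other hand, for each $i<k$,
$$1-p_{t,a}\ge\Pi_t(\theta_i\ge y)\,\Pi_t(\theta_a\le y)\ge\tfrac12\Pi_t(\theta_i\ge y).$$
So $\Pi_t(\theta_i\ge y)\le8p_{t,a'}$, and Lemma 3.1(d) with $L=n$ yields
$$D_i\ge(1-O(\varepsilon))\,\rho(\mu^0_i,y)\,Nu^2/4-O(\log n). \tag{17}$$

Adding (16) and (17) over $i<k$, we obtain
$$\sum_iD_i\ge(1-O(\varepsilon))\,\frac n8\big(\kappa_yu^2+(g-u)^2\big)-O(\log n).$$
The expression in parentheses is at least $\kappa_yg^2/(1+\kappa_y)$ for every $u$. This proves (14) for large $n$, and completes the proof of Theorem 2.4. ∎
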